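\documentclass[runningheads,a4paper,10pt]{llncs}
\usepackage[margin=2.84cm,includefoot,footskip=30pt]{geometry}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tcolorbox}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}

\title{Tight Bounds for Public Equilibrium Protocols\\ in Multi-Channel Contention Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Public Equilibrium Protocols in Multi-Channel Contention Games}
\institute{}
\maketitle

\begin{abstract}
In a contention game, $n$ selfish players share $k$ collision channels, and each wants to deliver one packet as early as possible in expectation. For one channel with ternary feedback, Fiat, Mansour and Nadav designed an equilibrium protocol that has finite expected latency and is \emph{efficient}: it serves everybody in linear time with high probability. Christodoulou, Melissourgos and Spirakis conjectured that this deadline protocol has no multi-channel counterpart.

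We prove the conjecture, for every fixed $k\ge2$, within the class of \emph{public} protocols. These are the anonymous protocols that depend only on the history of the common feedback, as the single-channel protocol does. Under ternary feedback, \emph{every} public equilibrium has expected latency $\Theta(e^{\sqrt{2n}})$, and its finishing time has the same order.

We then determine how much stronger feedback helps public protocols. If the channels count colliding packets up to a cap $D$, then efficient equilibria appear at the sharp threshold $D=(2+o(1))\sqrt{n/\ln n}$, whereas $D=2$ suffices for one channel. With exact counts, the optimal expected latency in equilibrium is $\exp\big((1+o(1))\ln^2n/(2\ln\frac{k}{k-1})\big)$, whereas it is linear for one channel.

\keywords{Contention resolution, Multiple channels, Ternary feedback, Multiplicity feedback, Lower bounds, Game theory}
\end{abstract}

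\section{Introduction and Motivation}

A selfish user of a shared channel holds back her packet only if transmitting might hurt her later. Fiat, Mansour and Nadav \cite{FMN07} created this incentive with a deadline. Users who miss the deadline jam the channel for a very long, but finite, time. The threat is almost never carried out, and all $n$ users finish in $O(n)$ slots with high probability.

Jamming is self-enforcing on a single channel because a user has nowhere else to go. Christodoulou, Melissourgos and Spirakis \cite{CMS18} observed that this breaks down when there are $k\ge2$ channels. Their efficient multi-channel equilibria have infinite expected latency, and their two-channel equilibrium for general $n$ with finite expected latency has latency $e^{\Theta(\sqrt n)}$. They asked whether an anonymous equilibrium with finite expected latency (a \emph{FIN-EQ} protocol) can be efficient on several channels. They conjectured a ``paradox'': no deadline protocol achieves this, although one does when there are fewer channels.

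We study this question for \emph{public} protocols. In such a protocol all pending players use the same transmission probabilities, which may depend arbitrarily on the feedback broadcast so far. The class contains the deadline protocol of \cite{FMN07}, and every other rule based on the time and the number of pending players. The model of \cite{CMS18} also lets a player base her decisions on her own past actions. Our lower bounds do not cover protocols that do so.

\subsection{Our results}

Fix $k\ge2$ and put $\kappa=\ln\frac{k}{k-1}$. We say that the feedback has \emph{resolution} $D$ if each channel announces its number of transmission attempts, capped at $D$. Ternary feedback is $D=2$, and multiplicity feedback is $D=\infty$.

Section~\ref{sec:bounded} treats ternary feedback, and more generally any constant resolution. Every public FIN-EQ protocol has expected latency and expected finishing time $\Theta(e^{\sqrt{2n}})$, and it finishes in polynomial time with probability only $e^{-\Omega(\sqrt n)}$ (Theorems~\ref{thm:latency} and~\ref{thm:finish}). So the paradox holds for public protocols in a strong form. No use of deadlines, of the feedback history or of unequal channel loads improves on a history-independent equilibrium by more than a constant factor.

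Section~\ref{sec:lower} gives lower bounds for stronger feedback, and Section~\ref{sec:upper} gives protocols that match them. An efficient public FIN-EQ protocol does not exist if $D\le(2-\varepsilon)\sqrt{n/\ln n}$ (Theorem~\ref{thm:below}), and does exist if $D\ge(2+\varepsilon)\sqrt{n/\ln n}$ (Theorem~\ref{thm:above}). The threshold does not depend on $k$. For expected latency the paradox persists at every resolution: the optimum over public FIN-EQ protocols is quasi-polynomial, and we find the leading constant of its exponent (Theorems~\ref{thm:quasi-lower} and~\ref{thm:quasi-upper}).

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
 & $k=1$ & fixed $k\ge2$\\ \hline
Best finishing time, $D=2$ & $\Theta(n)$ w.h.p.\ \cite{FMN07} & of order $e^{\sqrt{2n}}$\\ \hline
Resolution needed for efficiency & $2$ \cite{FMN07} & $(2+o(1))\sqrt{n/\ln n}$\\ \hline
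Best expected latency, $D=\infty$ & $\Theta(n)$ (Proposition~\ref{prop:single}) & $\exp\big((1+o(1))\ln^2n/(2\kappa)\big)$\\ \hline
\end{tabular}
\medskip
\caption{Public FIN-EQ protocols on one and on several channels.}
\end{table}

\subsection{Related work}

The closest work is \cite{CMS18}. Its bound $e^{\Theta(\sqrt n)}$ concerns two channels and history-independent protocols, and parallels a single-channel result of \cite{FMN07}. Its impossibility theorem concerns equilibria with a slot in which nobody can succeed. That theorem rules out one construction, but gives no lower bound on latency or finishing time. We know of no earlier bound of this kind, beyond the trivial $\Omega(n/k)$, for history-dependent multi-channel equilibria.

The other related models have one channel. Christodoulou, Ligett and Pyrga \cite{CLP14} use multiplicity feedback to obtain efficient approximate equilibria when transmissions are costly. Acknowledgement-based protocols are studied in \cite{CGNRS16,CGNRS17}. Chionas et al.\ \cite{CCKK23} consider deterministic protocols with an adversarially chosen set of participants.

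Several of our ideas come from repeated games, where public equilibria are known as strongly symmetric perfect public equilibria. Punishments triggered by a public signal are due to Green and Porter \cite{GP84}, and enforcing a punishment by prolonging it is in the spirit of Abreu \cite{A86}. Examining the extreme equilibrium values, and bounding them through likelihood ratios, goes back to \cite{APS86,AMP91}. Mirrlees \cite{M99} observed that a severe penalty on a very unlikely signal provides incentives cheaply. In our setting the size of the available penalties is itself limited by the equilibrium conditions, and our bounds come from determining this limit. Until a penalty is triggered, our efficient protocols are small perturbations of the non-strategic protocol SOP of \cite{CMS18}.

\section{The Model and Definitions}

\paragraph{Game structure.} We use the game of \cite{CMS18}. There are $n$ players and a set $K=\{1,\dots,k\}$ of channels. In each slot, every \emph{pending} player either stays silent (action $0$) or transmits on one channel $a\in K$. The \emph{load} of a channel is the number of players transmitting on it. A player who is alone on a channel succeeds and leaves, and all other players remain pending.

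Except in Proposition~\ref{prop:single}, $k\ge2$ is a constant, and asymptotic notation may depend on it. We write
\[
\kappa=\ln\frac{k}{k-1},\qquad \varphi_m=e^{\sqrt{2m}}.
\]

\paragraph{Feedback.} Let $D\in\{2,3,\dots\}\cup\{\infty\}$. Under feedback of \emph{resolution} $D$, after each slot everybody learns the vector $y$ with $y_a=\min\{\text{load of }a,\,D\}$. A \emph{history} $h$ is a finite sequence of such vectors, and $hy$ denotes its extension by $y$. A history determines the number $m(h)$ of pending players. Thus $D=2$ already includes the ternary feedback of \cite{CMS18}, which consists of this number alone.

\paragraph{Public protocols.} A \emph{public protocol} assigns to each history $h$ a distribution $(p_0,p_1,\dots,p_k)$ on the actions. The pending players sample from it independently. A history is \emph{consistent} if it has positive probability under the protocol and $m(h)\ge1$.

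\paragraph{Individual utility and efficiency.} The \emph{latency} of a player is the slot in which she succeeds, and she minimizes its expectation. We write $F(h)$ for the expected future latency of a player pending after $h$, when everybody follows the protocol. The \emph{finishing time} $T$ is the largest latency. A family of protocols, one for each $n$, is \emph{efficient} if $T=O(n/k)$ with high probability (w.h.p.), meaning with probability tending to~$1$.

\paragraph{Equilibria.} A public protocol is \emph{FIN-EQ} if its expected latency is finite and, after every history, no player gains by deviating alone. Deviations are unrestricted and may use the player's own past actions. Our lower bounds use the equilibrium condition only after consistent histories, so they also hold for plain Nash equilibria with finite expected latency.

A FIN-EQ protocol remains FIN-EQ if the feedback is refined and the protocol ignores the refinement. Indeed, a deviator could have sampled the additional information herself from its conditional distribution.

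\paragraph{One-slot notation.} Fix a history $h$ with $m=m(h)$, and a pending player, Alice. Let $N_a$ be the load that the \emph{other} $m-1$ players put on channel $a$ in the next slot. Let $S$ be the number of channels with $N_a=1$. For an action $a$, let $\mu_a(y)$ be the probability that the feedback is $y$ and Alice remains pending, when she plays $a$. If she follows the protocol afterwards, her expected future latency is
\[
G_a=1+\sum_y\mu_a(y)F(hy).
\]

\section{Equilibria for Bounded Feedback}\label{sec:bounded}

\subsection{Equilibrium conditions}

We start with necessary conditions and with a sufficient one.

\begin{lemma}\label{lem:basic}
Consider a public FIN-EQ protocol and a consistent history $h$ with $m$ pending players.
\begin{enumerate}
\item[(a)] $1\le F(h)\le e^{\kappa(m-1)}$.
\item[(b)] If $m\ge2$, then $F(h)\ge1+\frac1{k+1}$, and every channel $a$ has $p_a>0$ and $G_a=F(h)$. Moreover $G_0\ge F(h)$, with equality if $p_0>0$.
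\item[(c)] If $m>kD$ and $\mu_0(y)>0$, then $hy$ is consistent.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Alice can always transmit on a channel with $p_a\le1/k$. She then succeeds in each slot with probability at least $(1-1/k)^{m-1}$.

(b) Alice remains pending if she picks the same action as a given other player. This has probability $\sum_{a=0}^kp_a^2\ge1/(k+1)$. In particular $F(h)>1$, so a channel with $p_a=0$ would offer a profitable deviation. The remaining claims hold because $F(h)=\sum_ap_aG_a$ and every $G_a$ is at least $F(h)$.

(c) This is clear if $p_0>0$. If $p_0=0$, the other players put load at least $D$ on some channel. The same feedback then arises when Alice transmits on that channel.
\end{proof}

\begin{lemma}\label{lem:verify}
Consider a public protocol and a bounded function $x\ge0$ on histories. Suppose that after every history and for every action $a$ we have $x(h)\le1+\sum_y\mu_a(y)x(hy)$, with equality if $p_a>0$. Then the protocol is FIN-EQ and $F=x$.
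\end{lemma}

\begin{proof}
Let $\tau$ be Alice's future latency under any strategy. Iterating the hypothesis $t$ times gives $x(h)\le\E[\min\{\tau,t\}]+\E[\ind{\tau>t}x(h_t)]$, where $h_t$ is the history $t$ slots later. If $\E\tau<\infty$, the last term tends to $0$. Hence $x(h)\le\E\tau$ in all cases. If Alice follows the protocol, equality holds for each $t$, so $\E\tau\le x(h)$.
\end{proof}

History-independent equilibria exist for every $k$; the case $k=2$ is treated in \cite{CMS18}.

\begin{lemma}\label{lem:base}
There is a public FIN-EQ protocol, which we call $\mathrm{BASE}$, whose decision rule depends only on the number of pending players.
\end{lemma}

\begin{proof}
We define the rule and its expected latencies $b_m$ by induction. A lone player transmits, so $b_1=1$. For $m\ge2$, suppose that each channel is chosen with probability $p\in(0,1/k]$ for as long as $m$ players are pending. Each slot then has a success with positive probability. So the resulting latency $b(p)$ and the costs $G_0(p)$ and $G_1(p)=\dots=G_k(p)$ are finite and continuous, and $b=kpG_1+(1-kp)G_0$.

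We have $b(p)\ge1/(kmp)$ and $G_1\le1+mp\max\{b(p),b_1,\dots,b_{m-1}\}$. Hence $G_1<b<G_0$ for small $p$. If $G_1\le G_0$ at $p=1/k$, choose $p=1/k$. Otherwise choose an intermediate $p$ with $G_1=G_0$. Lemma~\ref{lem:verify} applies.
\end{proof}

We next compare silence with transmission on a fixed channel $a$. Put
\[
P_i=\Pr\{N_a=i\},\qquad r=\frac{p_a}{1-p_a},\qquad \lambda=(m-1)r .
\]
Then $P_1=\lambda P_0$ and $P_0=(1+r)^{-(m-1)}\ge e^{-\lambda}$. For a sequence $x=(x_j)$ indexed by the number of pending players, define
\begin{equation}\label{eq:B}
B(x)=\sum_y\big(\mu_0(y)-\mu_a(y)\big)x_{m(hy)}
=\E\big[\ind{N_a=0}x_{m-S}\big]-\E\big[\ind{N_a=1}(x_{m-S+1}-x_{m-S})\big].
\end{equation}
The first term is what Alice gains when she finds the channel free. The second is what she loses when she spoils another player's success.

For $\beta\ge0$ let $\nu_\beta=(1+\beta)\mu_0-\beta\mu_a$. After a consistent history of a FIN-EQ protocol with $m\ge2$ we have $G_a=F(h)$, and so
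\begin{equation}\label{eq:nu}
\sum_y\nu_\beta(y)F(hy)=F(h)-1+(1+\beta)\big(G_0-F(h)\big),\qquad
\sum_y\nu_\beta(y)x_{m(hy)}=\E x_{m-S}+\beta B(x).
\end{equation}
If $\nu_\beta\ge0$, we can replace the unknown values $F(hy)$ in \eqref{eq:nu} by bounds on them. The next lemma shows that a low resolution allows a large $\beta$. For finite $D$ let
\[
R_m=2^{kD}\binom{m}{D-1}.
\]

\begin{lemma}\label{lem:positive}
Let $m\ge2kD$ and $0<p_a<1$. Then $\nu_\beta\ge0$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\beta=\lambda/(2D)$;
\item[(b)] $\beta=1/(R_mP_1)$, provided that $p_a\le1/2$ and $\lambda\ge4D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix the feedback $w$ of the channels other than $a$. Let $g(i)$ be the probability that the other players produce $w$ and $N_a=i$. Put $M=m-1-(k-1)D$. We claim that
\begin{equation}\label{eq:switch}
g(i+1)\ge\frac{(M-i)r}{i+1}\,g(i)\qquad(0\le i<M).
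\end{equation}
In an action profile counted by $g(i)$, call a player \emph{spare} if she is silent, or if she uses a channel other than $a$ whose load exceeds $D$. There are at least $M-i$ spare players. Moving one of them from her action $a'$ to $a$ yields a profile counted by $g(i+1)$, and replaces a factor $p_{a'}$ of its probability by $p_a$. The old profile is determined by the new one, the moved player ($i+1$ choices) and $a'$. Summing over all moves gives $p_a(M-i)g(i)\le(i+1)(1-p_a)g(i+1)$, which is \eqref{eq:switch}. For $i\le D-1$ we have $M-i\ge m/2$, so the factor in \eqref{eq:switch} is at least $\lambda/(2D)$.

Write $y=(i,w)$, where $i=y_a$. We must show that $\beta(\mu_a(y)-\mu_0(y))\le\mu_0(y)$. For $i\le1$ we have $\mu_a(y)=0$. For $2\le i<D$ we have $\mu_a(y)=g(i-1)$ and $\mu_0(y)=g(i)$. For $i=D$ we have
\[
\mu_a(y)-\mu_0(y)=g(D-1),\qquad\mu_0(y)=\sum_{j\ge D}g(j).
\]
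Part (a) follows at once.

In part (b), the factor in \eqref{eq:switch} is at least $2$ for $i\le D-1$, so only $i=D$ needs attention. Let $\pi_j$ be the probabilities of the distribution $\mathrm{Bin}(M,p_a)$. They satisfy \eqref{eq:switch} with equality. Thus they at least double at each step up to $j=D$, and $\sum_{j\ge D}\pi_j\ge1/2$. By \eqref{eq:switch}, $\sum_{j\ge D}g(j)\ge g(D-1)/(2\pi_{D-1})$. Finally, since $r\le1$ and $1-p_a\ge1/2$,
\[
2\pi_{D-1}=2\binom{M}{D-1}r^{D-1}(1-p_a)^M\le2\binom{m}{D-1}2^{(k-1)D}rP_0\le R_mP_1.\qedhere
\]
\end{proof}

This limits the size of any threat that an equilibrium can make.

\begin{lemma}\label{lem:threat}
Let $D$ be finite and $0<U_1\le\dots\le U_n$. Suppose that each $m\le n$ satisfies one of the following:
\begin{enumerate}
\item[(i)] $U_m\ge e^{\kappa m}$;
\item[(ii)] $m\ge2kD$, and for some $\ell\ge4D$ we have $U_m\ge2e^\ell$ and $U_j-U_{j-1}\ge U_m/\ell+2R_m$ for all $m-k<j\le m$.
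\end{enumerate}
Then every public FIN-EQ protocol has $F(h)\le U_{m(h)}$ for all consistent $h$.
\end{lemma}

\begin{proof}
Let $\theta$ be the supremum of $F(h)/U_{m(h)}$ over consistent histories. It is finite by Lemma~\ref{lem:basic}(a). Suppose that $\theta>1$, and choose a consistent $h$ with $F(h)>\max\{U_m,\theta U_m-1\}$, where $m=m(h)$. By Lemma~\ref{lem:basic}(a), condition (i) fails for $m$, so (ii) holds. Take a channel $a$ with $p_a\le1/k$.

If $\lambda\le\ell$, then $P_0U_m\ge2$. Hence $F(h)=G_a\le1+(1-P_0)\theta U_m\le\theta U_m-1$, a contradiction.

If $\lambda>\ell$, then \eqref{eq:B} gives $B(U)\le P_0U_m-P_1(U_m/\ell+2R_m)\le-2R_mP_1$. Take $\beta$ from Lemma~\ref{lem:positive}(b). All histories that occur in \eqref{eq:nu} are consistent, by Lemma~\ref{lem:basic}(b,c). Since $G_0\ge F(h)$ and $\nu_\beta\ge0$,
\[
F(h)-1\le\theta\big(\E U_{m-S}+\beta B(U)\big)\le\theta(U_m-2).
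\]
This is again a contradiction.
\end{proof}

\subsection{Expected latency and finishing time}

\begin{theorem}\label{thm:latency}
For all fixed $k\ge2$ and $2\le D<\infty$ there are constants $0<c\le1\le C$ with the following property. For every $n$, every public FIN-EQ protocol and every consistent history $h$,
\[
c\,e^{\sqrt{2m(h)}}\le F(h)\le C\,e^{\sqrt{2m(h)}}.
\]
In particular, the expected latency is $\Theta(e^{\sqrt{2n}})$.
\end{theorem}

\begin{proof}
The derivative of $\varphi_x$ is $\varphi_x/\sqrt{2x}$, which is increasing for $x\ge1$. Also $\varphi_{m-k}=(1-O(m^{-1/2}))\varphi_m$. So there is a constant $c_0$ such that, for large $m$ and $m-k<j\le m$,
\begin{equation}\label{eq:phi}
\frac{\varphi_m}{\sqrt{2m}+c_0}\le\varphi_j-\varphi_{j-1}\le\Delta:=\frac{\varphi_m}{\sqrt{2m}},
\qquad\varphi_{m-k}\ge(\sqrt{2m}-c_0)\Delta .
\end{equation}

\emph{Upper bound.} We apply Lemma~\ref{lem:threat} with $U_m=C\varphi_m$ and $\ell=\sqrt{2m}+c_0+1$. By \eqref{eq:phi}, $U_j-U_{j-1}-U_m/\ell\ge\varphi_m/\ell^2$. This exceeds $2R_m$ for large $m$, since $R_m$ is a polynomial. So if $C\ge2e^{c_0+1}$, then (ii) holds for all $m$ above a constant that does not depend on $C$. For large enough $C$, (i) holds for the remaining $m$.

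\emph{Lower bound.} Let $c_1=c_0+2kD$, let $m_1$ be a large constant, and put
\[
c=\min\{1/\varphi_{m_1},\ e^{-c_1-2}/(4k)\}.
\]
Let $\theta$ be the infimum of $F(h)/\varphi_{m(h)}$ over consistent histories, and suppose that $\theta<c$. Choose a consistent $h$ with
\begin{equation}\label{eq:tight}
F(h)<\min\{c\varphi_m,\ \theta\varphi_m+1/2\},\qquad m=m(h).
\end{equation}
Since $F(h)\ge1$, we have $m>m_1$.

First, silence is almost a best response: $\eta:=G_0-F(h)\le1/(4m)$. If $p_0>0$, then $\eta=0$. Otherwise some channel $a'$ has $p_{a'}\ge1/k$. Silence and transmission on $a'$ have the same outcome whenever $N_{a'}\ge D$. By the upper bound and Lemma~\ref{lem:basic}(c), $\eta\le\Pr\{N_{a'}<D\}\,C\varphi_m=e^{-\Omega(m)}$.

Now choose the channel $a$ that maximizes $\Pr\{N_a=1\}$. Then $\E S\le kP_1$, so
\begin{equation}\label{eq:drop}
\E\varphi_{m-S}\ge\varphi_m-kP_1\Delta .
\end{equation}
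Put $\lambda_0=\sqrt{2m}-c_1$. We distinguish two cases.

Suppose that $\lambda>\lambda_0$. The function $P_1=\lambda(1+\frac\lambda{m-1})^{-(m-1)}$ is decreasing for $\lambda\ge2$. Therefore
\[
P_1\le\lambda_0\exp\Big(-\lambda_0+\frac{\lambda_0^2}{2(m-1)}\Big)\le\frac{e^{c_1+2}}{\Delta},
\]
and $\theta kP_1\Delta\le1/4$. By \eqref{eq:drop}, $F(h)=G_0-\eta\ge1+\theta\varphi_m-1/4-\eta$. This contradicts \eqref{eq:tight}.

Suppose that $\lambda\le\lambda_0$. By \eqref{eq:B} and \eqref{eq:phi}, $B(\varphi)\ge P_0(\varphi_{m-k}-\lambda\Delta)\ge2kDP_0\Delta$. With $\beta=\lambda/(2D)$ this gives $\beta B(\varphi)\ge kP_1\Delta$. By Lemma~\ref{lem:positive}(a), \eqref{eq:nu} and \eqref{eq:drop},
\[
F(h)-1+(1+\beta)\eta\ge\theta\big(\E\varphi_{m-S}+\beta B(\varphi)\big)\ge\theta\varphi_m .
\]
Since $(1+\beta)\eta\le1/4$, this also contradicts \eqref{eq:tight}.
\end{proof}

A large expected latency does not by itself exclude efficiency, because it may come from a rare event. The two sides of Theorem~\ref{thm:latency} together do exclude it.

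\begin{theorem}\label{thm:finish}
For all fixed $k\ge2$ and $2\le D<\infty$ there are constants $C',\gamma>0$ such that every public FIN-EQ protocol has $\E T=\Theta(e^{\sqrt{2n}})$ and
\[
\Pr\{T\le t\}\le C'\big(t\,e^{-\sqrt{2n}}\big)^{\gamma}\qquad\text{for all }t\ge1 .
\]
In particular, no public FIN-EQ protocol with ternary feedback is efficient.
\end{theorem}

\begin{proof}
Let $J=\ln(4C/c)$. We divide the game into stages. A stage that starts with $m$ pending players ends when the game is over, or when the number $m'$ of pending players satisfies $\sqrt{2m'}\le\sqrt{2m}-J$. Consider a stage that starts after a consistent history $h$. Let $\rho$ be the conditional probability that it lasts more than $\lfloor c\varphi_m/2\rfloor$ slots. By Theorem~\ref{thm:latency},
\[
c\varphi_m\le F(h)\le c\varphi_m/2+Ce^{-J}\varphi_m+\rho\,C\varphi_m,
\]
so $\rho\ge c/(4C)$.

Let $x=\ln(c\varphi_n/(2t))$, so that $x<\sqrt{2n}$. We may assume $x\ge0$, since otherwise the claim holds for large enough $C'$. At most $k$ players leave in a slot, so a stage decreases $\sqrt{2m}$ by at most $J+\sqrt{2k}$. Hence at least $x/(J+\sqrt{2k})$ stages start with $\sqrt{2m}\ge\sqrt{2n}-x$, that is, with $c\varphi_m/2\ge t$. If $T\le t$, none of them lasts more than $t$ slots. Therefore $\Pr\{T\le t\}\le(1-\frac c{4C})^{x/(J+\sqrt{2k})}$, which is a bound of the stated form.

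Clearly $\E T\ge c\varphi_n$. For the upper bound, suppose that at most $m$ players are pending. By Markov's inequality, each is still pending $\lceil4C\varphi_m\rceil$ slots later with probability at most $1/4$. So with probability at least $1/2$, at most $m/2$ players remain by then. Hence $\E T\le\sum_{0\le i\le\log_2n}2\lceil4C\varphi_{n/2^i}\rceil=O(\varphi_n)$.
\end{proof}

\section{Lower Bounds for Stronger Feedback}\label{sec:lower}

\subsection{A balance condition}

In this section it is convenient to look at all players together. Fix a public FIN-EQ protocol of any resolution, and a consistent history $h$ with $m\ge2k$ pending players. Let $\bar N_a$ be the load that \emph{all} $m$ players put on channel $a$ in the next slot. Let $\bar S$ be the number of successes and $y$ the feedback. The total expected future latencies before and after the slot are
\[
W=mF(h),\qquad W'=(m-\bar S)F(hy).
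\]
Call channel $a$ \emph{light} if $mp_a\le\ln^3m$. With all sums taken over the light channels, put
\[
z=\sum_amp_a,\qquad s=\sum_a\Pr\{\bar N_a=1\},\qquad Z=\frac m{m-\bar S}\sum_a\bar N_a\ind{\bar N_a\ge2}.
\]

\begin{lemma}\label{lem:balance}
The following hold, with asymptotics as $m\to\infty$ that are uniform in the protocol, in $h$ and in $x$.
\begin{enumerate}
\item[(a)] $\E W'=W-m$ and $\E[ZW']=z(W-m)$.
\item[(b)] $\E[(1-\bar S/m)Z]=z-s$ and $\E\bar S\le s+e^{-\Omega(\ln^3m)}$.
\item[(c)] $0\le Z\le m$, $\E Z^2\le4(z+z^2)$, and $\Pr\{Z>x\}\le e^{-(1-o(1))x\ln x}$ for $x\ge m^{1/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first identity is the one-slot recursion for $F$, summed over the players. By Lemma~\ref{lem:basic}(b), for each pending player $i$ and each channel $a$,
\[
p_a(F(h)-1)=\E\big[\ind{i\text{ transmits on }a\text{ and }\bar N_a\ge2}\,F(hy)\big].
\]
Sum this over $i$ and over the light channels, and multiply by $m$.

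(b) We have $\E[\bar N_a\ind{\bar N_a\ge2}]=mp_a-\Pr\{\bar N_a=1\}$. A channel that is not light has $\Pr\{\bar N_a=1\}\le me^{-(m-1)p_a}=e^{-\Omega(\ln^3m)}$.

(c) At most $m-\bar S$ players collide, so $Z\le m$. Also $(1-k/m)Z$ is at most the total load of the light channels. This load is binomial with mean $z\le k\ln^3m$. Its second moment is at most $z+z^2$, and by the Chernoff bound it exceeds $x'$ with probability at most $(ez/x')^{x'}$.
\end{proof}

The mean of $Z$ is about $z-s$, but weighting by $W'$ raises it to $z$. So successes have to be paid for by a correlation between collisions and future cost. We now show that such a correlation is expensive unless $W'$ can be very large.

\subsection{Expected latency}

\begin{theorem}\label{thm:quasi-lower}
For fixed $k\ge2$ and any resolution, every public FIN-EQ protocol has expected latency at least $\exp\big((1-o(1))\ln^2n/(2\kappa)\big)$.
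\end{theorem}

\begin{proof}
Fix $\varepsilon\in(0,1)$ and let $w_m=\exp\big((1-\varepsilon)\ln^2m/(2\kappa)\big)$. Let $\theta$ be the infimum of $m(h)F(h)/w_{m(h)}$ over consistent histories. It suffices to show that $\theta\ge1/w_{m_1}$ for a large constant $m_1=m_1(k,\varepsilon)$.

Suppose not, and choose a consistent $h$ with $W<\min\{w_m/w_{m_1},\ \theta w_m+1\}$. Then $m>m_1$. Put $d=(1+\varepsilon)\kappa m/\ln m$. By Lemma~\ref{lem:basic}(a), $0\le W'-\theta w_{m-\bar S}\le me^{\kappa m}$. By Lemma~\ref{lem:balance}(c),
\[
\E\big[(d-Z)(W'-\theta w_{m-\bar S})\big]\ge-m^2e^{\kappa m}\Pr\{Z>d\}\ge-1 .
\]
For large $x$, both $w_x/x$ and the derivative $w'_x$ are increasing. Moreover $d\,w'_m=(1-\varepsilon^2)w_m$. Hence $d\,w_{m-\bar S}\ge(d-\bar S)w_m$ and $w_{m-\bar S}\le(1-\bar S/m)w_m$. By Lemma~\ref{lem:balance}(b),
\[
\E\big[(d-Z)w_{m-\bar S}\big]\ge(d-\E\bar S)w_m-(z-s)w_m\ge(d-z)w_m-1 .
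\]
Combining the two bounds with Lemma~\ref{lem:balance}(a) and $\theta\le1$, we obtain
\[
(d-z)(W-m)=\E[(d-Z)W']\ge\theta(d-z)w_m-2 .
\]
Since $d-z\ge2$, this gives $W\ge\theta w_m+m-1$, a contradiction.
\end{proof}

\subsection{Efficiency}

The next lemma says that an efficient protocol needs threats of size $\exp((1-o(1))\sqrt{n\ln n})$.

\begin{lemma}\label{lem:need}
Fix $\delta\in(0,1/2)$. Suppose that a public FIN-EQ protocol of any resolution has $F(h)\le\exp((1-2\delta)\sqrt{n\ln n})$ for all consistent $h$. Then $\Pr\{T>n^{4/3}\}\ge\delta-o(1)$.
\end{lemma}

\begin{proof}
Let $\Gamma=(1-\delta)\sqrt{n\ln n}$. Define the \emph{gap} of a consistent history as $g=\Gamma-\ln(m(h)F(h))$. For large $n$, every gap lies between $\frac\delta2\sqrt{n\ln n}$ and $\Gamma$. Let $g'$ be the gap after the next slot. We claim that whenever $m\ge\sqrt n$,
\begin{equation}\label{eq:drift}
\E[g'^2]-g^2\ge\frac{\ln n}{1+\delta}\big(\E\bar S-n^{-2/5}\big).
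\end{equation}

Let $X=W'/(W-m)$. Then $g'-g\ge-\ln X$. By Lemma~\ref{lem:balance}(a), $\E X=1$ and $\E[XZ]=z$. Lemma~\ref{lem:basic}(b) gives $W-m\ge W/(k+2)$, so $0<X\le(k+2)e^g$. Put
\[
d_0=\frac{(2+\delta)g}{\ln n},\qquad d=\frac{(2+2\delta)g}{\ln n},\qquad V=1+\frac{z-Z\ind{Z\le d_0}}d .
\]
Both $d_0$ and $d$ are $\Theta(\sqrt{n/\ln n})$, and $V\ge1-d_0/d\ge\delta/4$. By Lemma~\ref{lem:balance}(c), $\Pr\{Z>d_0\}\le e^{-(1+\delta/3)g}$. Therefore
\[
\E[XV]=1+\frac{\E[XZ\ind{Z>d_0}]}d\le1+\frac{(k+2)ne^{-\delta g/3}}d\le1+\frac1{nd}.
\]
By Jensen's inequality, $-\E\ln X\ge\E\ln V-1/(nd)$.

To bound $\E\ln V$, we use $\ln V\ge1-1/V=(V-1)-(V-1)^2/V$. Lemma~\ref{lem:balance}(b) gives $\E Z\le z-s+2kz/m$. Together with Lemma~\ref{lem:balance}(c), this yields
\[
\E\ln V\ge\frac{s-2kz/m}d-\frac4\delta\cdot\frac{z^2+4(z+z^2)}{d^2}\ge\frac{\E\bar S-n^{-1/2+o(1)}}d .
\]
Thus $\E[g'-g]\ge(\E\bar S-n^{-2/5})/d$. Since $g'^2-g^2\ge2g(g'-g)$ and $2g/d=\ln n/(1+\delta)$, we obtain \eqref{eq:drift}.

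Stop the game after $\lfloor n^{4/3}\rfloor$ slots, or earlier if fewer than $\sqrt n$ players are pending. Sum \eqref{eq:drift} up to this bounded stopping time. The expected number of successes until then is at most
\[
\frac{(1+\delta)\Gamma^2}{\ln n}+n^{4/3-2/5}\le(1-\delta+o(1))n .
\]
If $T\le n^{4/3}$, this number is at least $n-\sqrt n$. Markov's inequality completes the proof.
\end{proof}

\begin{theorem}\label{thm:below}
Fix $k\ge2$ and $\varepsilon\in(0,1)$, and let $D\le(2-\varepsilon)\sqrt{n/\ln n}$. For large $n$, every public FIN-EQ protocol has $\Pr\{T>n^{4/3}\}\ge\varepsilon/7$. In particular, no such protocol is efficient.
\end{theorem}

\begin{proof}
By refining the feedback, we may assume that $D=\lfloor(2-\varepsilon)\sqrt{n/\ln n}\rfloor$. Put
\[
\ell=\ln R_n=D\ln(n/D)+O(D)=(1-\varepsilon/2+o(1))\sqrt{n\ln n},\qquad U_m=4\ell R_ne^{2m/\ell}.
\]
We check the hypotheses of Lemma~\ref{lem:threat}. Since $\ell/D\to\infty$, we have $\ell\ge4D$, and (i) holds for $m<2kD$. For $m\ge2kD$ and $m-k<j\le m$ we have $U_m\ge2e^\ell$ and
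\[
U_j-U_{j-1}\ge\frac{2U_{m-k}}\ell\ge\frac{3U_m}{2\ell}\ge\frac{U_m}\ell+2R_n,
\]
so (ii) holds. Hence all consistent histories satisfy
\[
\ln F(h)\le\ln U_n=\ell+\ln(4\ell)+2n/\ell\le(1-\varepsilon/3)\sqrt{n\ln n}.
\]
Now apply Lemma~\ref{lem:need} with $\delta=\varepsilon/6$.
\end{proof}

\section{Efficient FIN-EQ Protocols}\label{sec:upper}

We first build a very slow equilibrium, and then use it as a threat inside a fast one. In this section $C$ is the constant of Theorem~\ref{thm:latency} for $D=2$. So the expected latencies of $\mathrm{BASE}$ satisfy $b_m\le C\varphi_m$.

\subsection{A penalty protocol}

For $m$ players and resolution $D\ge3$, put
\[
j=\min\{D,\lfloor m/k\rfloor\},\qquad\Lambda_m=\ln\Big[\binom mj(k-1)^{-j}\Big].
\]
By Stirling's formula and by $\binom mj\ge(m/j)^j$, respectively,
\begin{equation}\label{eq:Lambda}
\Lambda_m=\kappa m-O(\ln m)\quad\text{if }j=\lfloor m/k\rfloor,\qquad\quad
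\Lambda_m\ge D\ln\frac m{(k-1)D}\ge\kappa D\quad\text{if }j=D .
\end{equation}
Call a slot \emph{full} if every channel has load at least $j$. The feedback shows whether a slot is full.

\begin{tcolorbox}
\textbf{\underline{Protocol $\mathrm{PEN}(m,\tau)$}}:\\
Every player transmits on a uniformly random channel in every slot. After $\tau$ full slots, or as soon as somebody succeeds, the pending players switch to $\mathrm{BASE}$.
\end{tcolorbox}

\begin{lemma}\label{lem:penalty}
Let $m$ be large in terms of $k$, let $D\ge3$, and let $C\varphi_m\le H^*\le e^{\Lambda_m}/(2(m+1)^{k+2})$. For some $\tau\ge0$, $\mathrm{PEN}(m,\tau)$ is a public FIN-EQ protocol for $m$ players with expected latency in $[H^*/2,H^*]$.
\end{lemma}

\begin{proof}
Put $q=(1-1/k)^{m-1}$. Let $\sigma\le mq$ be the probability that a slot has a success, and $\psi$ the probability that it is full. These two events are disjoint, since $j\ge3$. Let $\pi$ be the probability that Alice is \emph{pivotal} on channel $a$, meaning that $N_a=j-1$ and $N_{a'}\ge j$ for all $a'\ne a$.

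When players choose channels uniformly, a most balanced load vector is a most likely one, and there are at most $(m+1)^k$ load vectors. Hence $\psi\ge(m+1)^{-k}$. Applying the same argument to $m-j\ge(k-1)j$ players on $k-1$ channels gives
\[
\pi\ge\binom{m-1}{j-1}(k-1)^{-(j-1)}q\,(m+1)^{-k}\ge\frac{qe^{\Lambda_m}}{(m+1)^{k+1}}\ge2mqH^* .
\]
In particular $\sigma H^*\le1/2$.

Let $x_t$ be the expected future latency when $t$ full slots remain. Then $x_0=b_m\le H^*$, and for $t\ge1$,
\[
(\psi+\sigma)(x_t-x_{t-1})=1+\zeta-\sigma x_{t-1}.
\]
Here $\zeta\in[0,\sigma H^*]$ is the contribution of the outcomes in which somebody succeeds and Alice does not. If $x_{t-1}\le H^*$, the right-hand side lies in $[\frac12,\frac32]$, and so $\frac12\le x_t-x_{t-1}\le2(m+1)^k$. Let $\tau$ be the last index with $x_0,\dots,x_\tau\le H^*$. Then $x_\tau\ge H^*-2(m+1)^k\ge H^*/2$.

It remains to check the incentives when $1\le t\le\tau$ full slots remain. By symmetry, every channel costs $x_t$. Compare silence with transmission on $a$. If $N_a=0$, silence gains nothing. If $N_a=1$, which has probability at most $mq$, silence gains at most $H^*$. If $N_a\ge2$, both actions lead to the same state unless Alice is pivotal, in which case silence loses $x_t-x_{t-1}\ge1/2$. Hence $G_0-G_a\ge\pi/2-mqH^*\ge0$, and Lemma~\ref{lem:verify} applies.
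\end{proof}

\subsection{A trigger protocol}

Let $m_0=\lceil\ln n\rceil$. The following protocol has parameters $p^{(m)}$, $d_m$ and $\tau_m$. If $d_m\le D$, the feedback shows whether its trigger has occurred.

\begin{tcolorbox}
\textbf{\underline{Protocol $\mathrm{TRIG}$}}:\\
While $m\ge m_0+k$ players are pending, each chooses each channel with probability $p^{(m)}$. A slot with no success and at least $d_m$ attempts in total is a \emph{trigger}. After a trigger, the players switch permanently to $\mathrm{PEN}(m,\tau_m)$. If fewer than $m_0+k$ players remain before any trigger, they switch to $\mathrm{BASE}$.
\end{tcolorbox}

Larger thresholds $d_m$ need larger penalties, but add less to the expected latency. The next lemma quantifies this trade-off.

\begin{lemma}\label{lem:trigger}
Fix $\varepsilon\in(0,1)$. Let $D$ and the positive integers $d_m$, $m_0\le m\le n$, depend on $n$. Put $L_m=(1+\varepsilon)\sum_{i=m_0}^m1/d_i$. Suppose that, uniformly in $m$ as $n\to\infty$,
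\begin{enumerate}
\item[(i)] $d_m\le\min\{D,m\}$, $\ d_m\ln d_m/\sqrt m\to\infty$, and $d_{m-1}\le(1+o(1))d_m$ for $m>m_0$;
\item[(ii)] $L_m+d_m\ln d_m\le(1-\varepsilon)\Lambda_m$.
\end{enumerate}
Then for large $n$ there are $p^{(m)}$ and $\tau_m$ for which $\mathrm{TRIG}$ is a public FIN-EQ protocol. Its expected latency is at most $n^{o(1)}e^{L_n}$, and $T\le(e+o(1))n/k$ w.h.p.
\end{lemma}

\begin{proof}
All asymptotics below are uniform in $m$. Put $U_m=C\varphi_{m_0+k}\,e^{L_m}$, so that $U_n=n^{o(1)}e^{L_n}$. Since $d_i\le i$, we have $L_m\ge\ln(m/m_0)$. Hence $U_m/d_m\ge\varphi_{m_0}/m_0\to\infty$.

Let $u_m$ be the expected future latency with $m$ pending players before any trigger. We choose the parameters by induction on $m$, and show that $u_m\le U_m$ for $m\ge m_0$. For $m_0\le m<m_0+k$ this holds because $u_m=b_m$. Now let $m\ge m_0+k$ and $d=d_m$, and put $\bar u=\max_{1\le i\le k}u_{m-i}\le U_m$. We look for $p^{(m)}$ between
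\[
p^-=1/m\qquad\text{and}\qquad p^+=(1+m^{-1/4})/m .
\]

\emph{Trigger probabilities.} For $p\in[p^-,p^+]$, let $A=A(p)$ be the probability of a trigger when Alice transmits, and $A_0$ its probability when she is silent. Let $\rho$ be its probability when she too follows the rule. A trigger involves at least $d$ of the $m$ players, so symmetry gives $kpA\ge\rho d/m$. Also $(1-kp)A_0\le\rho$. Therefore
\begin{equation}\label{eq:ratio}
A_0\le(1+o(1))\frac kd\,A .
\end{equation}
The Chernoff bound and (i) give $A\le(2ek/(d-1))^{d-1}=e^{-\omega(\sqrt m)}$. One way to cause a trigger is that exactly $d-1$ others join Alice's channel and the rest are silent. Thus
\[
A(p^-)\ge\binom{m-1}{d-1}m^{-(d-1)}(1-k/m)^m\ge d^{-(d-1)}(1-k/m)^m\ge d^{-d}.
\]
Every profile counted by $A$ has at least $d-1$ other transmitters, and $d\ge m^{1/3}$ by (i). Hence
\[
A(p^+)/A(p^-)\ge(1+m^{-1/4})^{d-1}(1-kp^+)^m=\omega(m).
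\]

\emph{The penalty.} Put $H^*=\bar u/(mA(p^-))$. Then $H^*=e^{\omega(\sqrt m)}\ge C\varphi_m$. By (ii),
\[
\ln H^*\le\ln U_m+d\ln d\le(1-\varepsilon)\Lambda_m+O(\sqrt m),
\]
and $\Lambda_m=\omega(\sqrt m)$ by (i) and (ii). So Lemma~\ref{lem:penalty} supplies a $\tau_m$ whose penalty has expected latency $H\in[H^*/2,H^*]$. We have
\begin{equation}\label{eq:ends}
\bar u=o(H),\qquad A(p^-)H=o(\bar u),\qquad A(p^+)H=\omega(\bar u).
\end{equation}

\emph{Indifference.} For $p\in[p^-,p^+]$, define a candidate $u=u(p)$ for $u_m$ by requiring that silence costs exactly $u$:
\begin{equation}\label{eq:silent}
u=1+\E u_{m-S}+A_0(H-u),\qquad\text{where }u_m=u .
\end{equation}
Since $\Pr\{S\ge1\}=\Omega(1)$, this linear equation has a unique solution. It is positive, continuous in $p$, and satisfies $u=O(\bar u+A_0H)$. By \eqref{eq:ratio} and \eqref{eq:ends}, $u=O(\bar u)+o(AH)$ and $u=o(H)$. With these continuation values,
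\begin{equation}\label{eq:difference}
G_0-G_a=B-(A-A_0)(H-u)=B-(1+o(1))AH,
\end{equation}
where $B$ is the quantity \eqref{eq:B} for the sequence $(u_i)$.

The loads $N_1,\dots,N_k$ converge in distribution to independent Poisson variables of mean $1$. Let $\xi_i=\Pr\{\mathrm{Bin}(k-1,1/e)=i\}>0$ for $0\le i<k$. The probability that $N_a=0$ and exactly $i$ other channels have load $1$ is $\xi_i/e+o(1)$. The same holds with $N_a=1$. Therefore
\begin{equation}\label{eq:Bpoisson}
B=\frac1e\sum_{i=0}^{k-1}\xi_iu_{m-i-1}+o(\max\{u,\bar u\}).
\end{equation}
The sum lies between $\Omega(\bar u)$ and $\bar u$. So \eqref{eq:difference} becomes $G_0-G_a=\Theta(\bar u)-(1+o(1))AH$. By \eqref{eq:ends}, this is positive at $p^-$ and negative at $p^+$. Let $p^{(m)}$ be a zero, and set $u_m=u(p^{(m)})$. All $k+1$ actions then cost exactly $u_m$.

\emph{Growth of the latency.} Suppose that $u=u_m>U_m$. Then $u>\bar u$. By \eqref{eq:ratio}, \eqref{eq:difference} and \eqref{eq:Bpoisson},
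\[
A_0(H-u)=\frac{A_0}{A-A_0}\,B\le(1+o(1))\frac{ku}{ed}.
\]
On the other hand, $u_{m-S}\le uU_{m-S}/U_m$ by induction, and $\E S=(1+o(1))k/e$. Using the last part of (i),
\[
u-\E u_{m-S}\ge u\,\E\big[1-e^{L_{m-S}-L_m}\big]\ge(1+\varepsilon-o(1))\frac{ku}{ed}.
\]
Since $u/d\to\infty$, these two bounds contradict \eqref{eq:silent}. This completes the induction. By Lemma~\ref{lem:verify}, $\mathrm{TRIG}$ is FIN-EQ with expected latency $u_n\le U_n$.

\emph{Finishing time.} Consider the process in which triggers are ignored. It agrees with $\mathrm{TRIG}$ until the first trigger. While $m\ge m_0+k$, a slot has at most $k$ successes, and $(1+o(1))k/e$ in expectation. By Azuma's inequality, w.h.p.\ fewer than $m_0+k$ players remain after $(e+o(1))n/k$ slots.

The process spends $O(1)$ expected slots at each $m$, and each of them is a trigger with probability at most $e^{-\sqrt m}$. So a trigger occurs with probability $O(\sum_{m\ge m_0}e^{-\sqrt m})=o(1)$. Finally, by Theorem~\ref{thm:finish}, $\mathrm{BASE}$ serves the remaining players in expected time $O(\varphi_{m_0+k})=n^{o(1)}$.
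\end{proof}

The constant $e/k$ is optimal for public protocols even without incentives, because a slot with $m$ pending players has at most $k(1-1/m)^{m-1}$ successes in expectation.

\subsection{Matching the lower bounds}

\begin{theorem}\label{thm:above}
Fix $k\ge2$ and $\delta>0$, and let $D\ge(2+\delta)\sqrt{n/\ln n}$. There is a public FIN-EQ protocol with $T\le(e+o(1))n/k$ w.h.p.
\end{theorem}

\begin{proof}
We may assume that $D=\lceil(2+\delta)\sqrt{n/\ln n}\rceil$. Choose $\varepsilon>0$ with $(1+\varepsilon)^{3/2}<(1-\varepsilon)(1+\delta/2)$. Put $n_1=n/\ln^4n$ and $n_2=(1+\varepsilon)n$, and let
\[
d_m=\lceil\sqrt m\,\rceil\quad\text{for }m<n_1,\qquad\quad
d_m=\Big\lceil2\sqrt{(n_2-m)/\ln n}\,\Big\rceil\quad\text{for }m\ge n_1 .
\]
The sequence is nondecreasing up to and including its jump at $n_1$. After that it is $\Theta(\sqrt{n/\ln n})$, its consecutive ratios tend to $1$, and it is at most $D$ because $2\sqrt{1+\varepsilon}<2+\delta$. So condition (i) of Lemma~\ref{lem:trigger} holds.

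We turn to (ii). For $m<n_1$, its left-hand side is $O(\sqrt m\ln m)$. This is both $o(m)$ and $O(\sqrt n/\ln n)=o(D)$, so it is $o(\Lambda_m)$ by \eqref{eq:Lambda}. For $m\ge n_1$, comparison with an integral and the bound $d_m\le\sqrt n$ give
\[
L_m\le(1+\varepsilon)\sqrt{\ln n}\,\big(\sqrt{n_2}-\sqrt{n_2-m}\big)+O(\sqrt{n_1}),\qquad
d_m\ln d_m\le\sqrt{(n_2-m)\ln n}+\ln n .
\]
Their sum is at most $((1+\varepsilon)^{3/2}+o(1))\sqrt{n\ln n}$. By \eqref{eq:Lambda}, $\Lambda_m\ge(1+\delta/2-o(1))\sqrt{n\ln n}$ in this range. So (ii) holds by the choice of $\varepsilon$.
\end{proof}

\begin{theorem}\label{thm:quasi-upper}
For fixed $k\ge2$ and $D=\infty$, there is a public FIN-EQ protocol with expected latency $\exp\big((1+o(1))\ln^2n/(2\kappa)\big)$ and with $T\le(e+o(1))n/k$ w.h.p.
\end{theorem}

\begin{proof}
Fix $\varepsilon\in(0,1/2)$ and let $d_m=\lfloor(1-2\varepsilon)\kappa m/\ln m\rfloor$. Condition (i) of Lemma~\ref{lem:trigger} is immediate. Moreover,
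\[
d_m\ln d_m\le(1-2\varepsilon)\kappa m,\qquad
L_m\le\frac{1+\varepsilon+o(1)}{1-2\varepsilon}\cdot\frac{\ln^2m}{2\kappa},\qquad
\Lambda_m=\kappa m-O(\ln m),
\]
so (ii) holds. The lemma gives the upper bound when we let $\varepsilon$ tend to $0$ sufficiently slowly with $n$. The lower bound is Theorem~\ref{thm:quasi-lower}.
\end{proof}

For comparison, a single channel permits penalties of any size, so the threshold $d_m=m$ can be used.

\begin{proposition}\label{prop:single}
For $k=1$ and $D=\infty$, there is a public FIN-EQ protocol with expected latency at most $3en$.
\end{proposition}

\begin{proof}
A lone player transmits, so $u_1=1$. Two players transmit with probability $p=(\sqrt5-1)/2$, and both actions then cost $u_2=1/(1-p)=2+p$.

With $m\ge3$ pending players, each transmits with a probability $p$ to be chosen. If all $m$ collide, they all transmit for the next $\tau$ slots, or until somebody succeeds, and then resume. A single deviator cannot affect these slots. With $P_0=(1-p)^{m-1}$ and $P_1=(m-1)p(1-p)^{m-2}$, both actions cost $u_m$ exactly when
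\[
u_m=u_{m-1}+\frac1{P_1},\qquad\tau=\frac{P_0u_{m-1}+P_0/P_1-1}{p^{m-1}}.
\]
At $p=1/m$ we have $P_0=P_1$, and the expression for $\tau$ is at least $1$. It at least doubles as $p$ decreases to $1/(2m)$, so it is a positive integer for some $p$ in between. For this $p$ we have $P_1\ge1/(3e)$. Lemma~\ref{lem:verify}, whose proof also applies to $k=1$, completes the argument.
\end{proof}

\section{Open Problems}

Our bounds are for a fixed number of channels. It would be interesting to know how the three quantities in our table behave when $k$ grows with $n$. A second question concerns resolutions just below the threshold. Theorem~\ref{thm:below} gives only a polynomial lower bound on the finishing time there, and we do not know whether the optimum is already superpolynomial.

Finally, our lower bounds rely on all pending players using the same distribution in each slot. This is what guarantees a channel that is free with probability at least $e^{-\kappa m}$. The guarantee can fail when players condition on their own past actions, and private strategies are known to outperform public ones in some repeated games \cite{KO06}. By Theorem~\ref{thm:finish}, any efficient anonymous FIN-EQ protocol with ternary feedback on a fixed number $k\ge2$ of channels must use private information of this kind.

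\end{document}
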